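\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Tab}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\PS}{\mathsf{PS}}
\newcommand{\cst}[1]{\langle #1\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{A Complete Characterization of the Lotteries\\ with Game-Theoretically Secure Protocols}
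\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protocol for the ordinal assignment problem is maximin secure if deviating players cannot worsen the item distribution of an honest player. Chan, Wen, Xie and Xue showed that the probabilistic serial (PS) mechanism has no such protocol, and asked about random priority (RP). We determine exactly which lotteries can be realized against Byzantine players, with negligible error and no trusted setup.

The characterization applies to any fixed number of players, any finite outcome set with rational probabilities and utilities, and any corruption threshold. It is decided by finitely many linear programs. A lottery that meets the criterion has a secure polynomial-time protocol, assuming enhanced trapdoor permutations. For any other lottery, every protocol has error at least inverse polynomial in its number of rounds.

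For assignments, the criterion is explicit outside a set of measure zero: when all but one of the players may be corrupted, there must be no two players who are unable to compensate each other. It follows, under the same assumption, that RP is realizable on a $1-o(1)$ fraction of the preference profiles with $n$ players, although it fails on a profile with four. In contrast, PS is realizable on only an $o(1)$ fraction.

\medskip\noindent\textbf{keywords:} Ordinal assignment problem, distributed sampling, game-theoretic security
\end{abstract}

\section{Introduction}

In the \emph{ordinal assignment problem}, each of $n$ players ranks $n$ items, and a mechanism selects a lottery over the matchings of players to items. Two mechanisms are standard~\cite{BM01}. Under \emph{random priority} ($\RP$), the players pick their favorite remaining items in a uniformly random order. Under \emph{probabilistic serial} ($\PS$), all players eat their favorite unfinished items at unit speed, and the amounts eaten become assignment probabilities.

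\para{Drawing the Lottery without an Authority.}
Chan, Wen, Xie and Xue~\cite{CWXX23} asked whether the players can draw such a lottery themselves. Without an honest majority, bias cannot in general be prevented~\cite{Cleve86}. They therefore required \emph{maximin security}: whatever the others do, an honest player gets a distribution that stochastically dominates the promised one. They proved that ordinal efficiency and strong equal treatment together rule this out for $n\geq4$, even if corrupted players can only abort. This excludes $\PS$. They also designed a new mechanism that is secure against such \emph{fail-stop} players, and left $\RP$ open.

These results concern particular mechanisms and axioms. We answer the general question behind them, for players who may deviate arbitrarily: \emph{which lotteries have a maximin secure protocol?}

\subsection{Technical Challenges}

A coalition can bias the draw by aborting when it dislikes what it has learned. The remaining players can respond by giving the offender a worse item and sharing the proceeds. If this strictly helps an honest player, it outweighs a small bias. If it cannot help her, she must suffer no bias at all. We call the second kind of requirement \emph{tight}. Three difficulties stand between this observation and a characterization.

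\para{Aborts Are Nested.}
The remaining players do not trust each other either, so the compensation must itself be drawn securely. Tightness therefore has to be defined by recursion over the set of survivors.

\para{Protocols Can Be Arbitrarily Long.}
The tight requirements are linear equations on the joint distribution of the outcomes that follow all possible aborts. The size of this system grows with the number of rounds. We compress it to a fixed size, at the price of allowing negative probabilities.

\para{Negative Probabilities Cannot Be Sampled.}
For the converse, we start from a protocol with a hidden decisive round and spread many small copies of the signed solution over time. The copies add up to the required correction of the bias. Their fluctuations nearly cancel, so the result is negligibly close to a probability distribution.

\subsection{Our Contributions}

We work with a finite set of outcomes, a target lottery $p$, and a finite list of \emph{guarantees}. Each guarantee says that if a given set of players is honest, then a given utility does not fall in expectation. Maximin security against any number of corruptions has this form.

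Throughout, the instance is fixed and has rational data, corruption is static, and there is no trusted setup. A lottery is \emph{realizable} if some polynomial-time protocol draws it and meets the guarantees with negligible error against efficient Byzantine adversaries. The exponent of the running time may depend on the instance. This notion differs from the zero-error security with ideal commitments on which~\cite{CWXX23} focuses.

\begin{theorem}[Characterization]\label{th:main}
Whether $p$ is \emph{feasible} (Definition~\ref{def:feasible}) can be decided by finitely many linear programs. Moreover:
\begin{compactenum}
\item If $p$ is not feasible, there are constants $c,C>0$ such that every $R$-round protocol has error at least $cR^{-C}$. The adversary is efficient, and only selects its random tapes and aborts.
\item If $p$ is feasible and enhanced trapdoor permutations exist, then $p$ is realizable.
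\end{compactenum}
\end{theorem}

For assignments, a much simpler condition nearly always decides the matter. Consider the event that player $i$ gets one of her $k$ best items, and suppose its probability is strictly between $0$ and $1$. Player $j\neq i$ can \emph{compensate} this event if some lottery raises its probability and harms nobody but $j$. A \emph{deadlock} is a pair of such events, belonging to different players, such that neither player can compensate the other's event.

\begin{theorem}[Deadlock Criterion]\label{th:deadlock}
Fix a preference profile, and consider maximin security against $n-1$ Byzantine players.
\begin{compactenum}
\item A lottery without a deadlock is feasible.
\item A lottery with a deadlock whose two events are correlated is not feasible.
\item The existence of a deadlock depends only on the support of the lottery. Among the lotteries with a given support, either all are feasible or the feasible ones have measure zero.
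\end{compactenum}
\end{theorem}

\begin{theorem}[$\RP$ versus $\PS$]\label{th:rp}
Consider maximin security against $n-1$ Byzantine players.
\begin{compactenum}
\item There is a profile with $n=4$ on which $\RP$ is not realizable.
\item If enhanced trapdoor permutations exist, then $\RP$ is realizable on a $1-o(1)$ fraction of all profiles, as $n\to\infty$.
\item On a $1-o(1)$ fraction of all profiles, no lottery with the assignment probabilities of $\PS$ is realizable.
\end{compactenum}
\end{theorem}

The first part answers the question of~\cite{CWXX23} negatively for Byzantine players. For fail-stop players the answer is positive and easy (Remark~\ref{rem:failstop}). Four players are needed, because every assignment lottery with three players is feasible (Corollary~\ref{cor:small}).

\para{Paper Organization.}
Section~\ref{sec:prelim} defines the model and the criterion, and Section~\ref{sec:blocks} lists the tools that we cite. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two parts of Theorem~\ref{th:main}. Section~\ref{sec:assign} proves Theorems~\ref{th:deadlock} and~\ref{th:rp}.

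\subsection{Other Related Work}

Chung et al.~\cite{CGLPS18} introduced maximin fairness and cooperative-strategy-proof (CSP) fairness for multi-party coin tossing, and separated fail-stop from Byzantine adversaries. Wu, Asharov and Shi~\cite{WAS22} found the tolerable coalition sizes for a binary coin. Later work treats many-sided coins~\cite{TSW24} and CSP fairness under arbitrary utilities~\cite{ZW25}. Related guarantees have been studied for Shapley values~\cite{CKX24} and for lotteries with several prizes~\cite{LCP26}. We know of no earlier criterion that covers all finite lotteries, utilities and corruption patterns. Agrawal and Prabhakaran~\cite{AP13} showed that two parties cannot sample correlated outputs with complete fairness. The second part of Theorem~\ref{th:deadlock} is a relative of their result and of Cleve's.

We borrow several techniques. The hidden decisive round comes from Gordon, Hazay, Katz and Lindell~\cite{GHKL11} and Moran, Naor and Segev~\cite{MNS09}. Tuning the early fallback values to offset an attack on that round is the idea behind~\cite{GHKL11,ABMO15}. Daza and Makriyannis~\cite{DM17} turn constant-round two-party protocols with limited security into fair ones. Secret-shared fallbacks for sets of survivors appear in~\cite{BOO10}. Our use of dyadic intervals is modeled on private counting under continual observation~\cite{DNPR10,CSS11}.

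\section{Preliminaries}\label{sec:prelim}

Let $\N$ be a set of $n\geq2$ players. Sets of players, denoted by $A,B,H,S$, are always nonempty. Let $\Omega$ be a finite set of outcomes and $p$ a distribution on it. For a possibly signed measure $\mu$, we write $\mu[\varphi]$ for the integral of $\varphi$. The point mass at $x$ is $\delta_x$.

\para{Communication and Adversarial Model.}
As in~\cite{CWXX23}, the players use a broadcast channel in synchronous rounds, and the outcome is a public function of the transcript. Their random tapes are independent. The adversary chooses the corrupted players in advance and controls them completely. It is \emph{rushing}: in each round it sees the honest messages before sending its own.

\subsection{Security Notions of Protocols}

\begin{definition}[Guarantees]
A \emph{guarantee} is a pair $(H,f)$, where $H\subseteq\N$, $f:\Omega\to[-1,1]$ and $p[f]=0$. Its \emph{loss} under an adversary that corrupts no member of $H$ is $-\E[f(\text{outcome})]$. The \emph{error} of a protocol is the maximum of all losses and of $\|q-p\|_1$, where $q$ is the outcome distribution under honest play.
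\end{definition}

Fix a finite list of guarantees. We call $p$ \emph{realizable} if there are protocols, running in time polynomial in a security parameter $\lambda$, whose error against every non-uniform polynomial-time adversary is negligible. When analyzing $(H,f)$, we may assume that all of $\N\setminus H$ is corrupted.

For assignments, $\Omega$ is the set of matchings. Let $P(i,x)$ be the probability under $p$ that player $i$ gets item $x$. For each set $U$ consisting of the $k$ best items of $i$, for some $k$, let
\[
f_{i,U}=\one\{i\text{ gets an item of }U\}-P(i,U).
\]
Maximin security against $t$ corruptions is the list of all $(H,f_{i,U})$ with $i\in H$ and $|H|=n-t$. CSP fairness is another example: take $f$ to be the negated, centered and rescaled utility of the coalition $\N\setminus H$.

\subsection{Tables and the Feasibility Criterion}

A table is a plan that says what happens after every sequence of aborts.

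\begin{definition}[Table]
An \emph{$A$-table} $T$ consists of a \emph{root} $r(T)\in\Omega$ and, for each \emph{layer} $t\geq1$ and each $S\subsetneq A$, an $S$-table $T_{t,S}$, called an \emph{entry}. If $|A|=1$, the table is just its root. The \emph{constant} table $\cst{x}_A$ has root $x$ and entries $\cst{x}_S$. A layer of $T$ is \emph{final} if its entries are $\cst{r(T)}_S$. A table has \emph{length} $\ell$ if all layers after $\ell$ are final and all entries have length $\ell$.
\end{definition}

The players in $A$ install the layers one at a time and then output the root. If they fail to install layer $t+1$, the survivors $S$ continue with the table $T_{t,S}$. Reading an entry $T_{t,S}$ takes all members of $S$.

Fix a guarantee $(H,f)$ with $H\subseteq A$. A set $S$, or an entry for it, is \emph{visible} if $S\cap H=\emptyset$. Let $V_t(T)$ list the visible entries in layers $1,\dots,t$. When the coalition considers falling back to layer $t$, it can use
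\[
U_t(T)=\bigl(V_{t+1}(T),\ (V_1(T_{t,B}))_{B\subsetneq A}\bigr).
\]
The second component is there because it may also interrupt the first step of a fallback.

\begin{definition}[Routes and Tests]
A \emph{route} is a sequence $(t_1,S_1),\dots,(t_d,S_d)$ with $d\geq1$, all $t_i\geq1$, and $A\supsetneq S_1\supsetneq\dots\supsetneq S_d\supseteq H$. Put $T^0=T$ and $T^i=(T^{i-1})_{t_i,S_i}$. The \emph{gain} and the \emph{view} of the route are
\[
\Delta=f(r(T^d))-f(r(T^{d-1}))\qquad\text{and}\qquad
\bigl(U_{t_1}(T^0),\dots,U_{t_d}(T^{d-1})\bigr).
\]
A \emph{route test} is a function $\Delta\psi$ of $T$, where $\psi$ maps views to $[0,1]$. An \emph{opening test} is a function $f(r(T))\,\psi(V_1(T))$, where $\psi$ again takes values in $[0,1]$.
\end{definition}

The following two properties are immediate.

\begin{fact}[Locality]\label{fact:local}
A route test with $t_1=t$ depends only on the root, the visible entries of layers $1,\dots,t+1$, and the invisible entries of layer $t$. It vanishes if each invisible entry $T_{t,S}$ equals $\cst{r(T)}_S$.
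\end{fact}

We now define, by induction on $|A|$, the \emph{$A$-feasible} distributions. Once they are defined, let $\Omega_A$ be the union of their supports. A guarantee $(H,f)$ is \emph{tight at $A$} if $H\subseteq A$ and $q[f]=0$ for all $A$-feasible $q$.

Suppose this has been done for all $S\subsetneq A$. A route test is \emph{tight} if its guarantee is tight at $S_d$. An opening test is \emph{tight} if its guarantee is tight at some $S\subsetneq A$. An $A$-table is \emph{admissible} if every $S$-table nested in it, at any depth, has its root in $\Omega_S$. Put
\[
L=2^n-1,\qquad \Omega_A^0=\Omega\cap\bigcap_{S\subsetneq A}\Omega_S .
\]
For $\Omega'\subseteq\Omega_A^0$, let $\Tab_A(\Omega')$ be the finite set of admissible $A$-tables of length $L$ with root in $\Omega'$.

\begin{definition}[Feasibility]\label{def:feasible}
A \emph{certificate} for $q$ over $\Omega'$ is a signed measure $\mu$ on $\Tab_A(\Omega')$ whose root marginal is $q$ and which integrates every tight test to zero. Let $Q_A(\Omega')$ be the set of nonnegative vectors $q$ that have such a certificate and satisfy $q[f]\geq0$ for all guarantees with $H\subseteq A$.

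A distribution $q$ is \emph{$A$-feasible} if $\supp q\subseteq\Omega_A^0$ and $q\in Q_A(\supp q)$. The target $p$ is \emph{feasible} if it is $A$-feasible for every $A\subseteq\N$.
\end{definition}

It suffices to check tests in which all $t_i\leq L$ and $\psi$ is the indicator of one view. Hence $Q_A(\Omega')$ is the projection of an explicit polyhedral cone. Certificates can be averaged, so the $A$-feasible distributions form a convex set. We abbreviate $\Tab_S=\Tab_S(\Omega_S)$.

\begin{lemma}[Deciding Feasibility]\label{lem:decide}
Let $\Omega_A^{i+1}$ be the union of the supports of the vectors in $Q_A(\Omega_A^i)$. This sequence stabilizes at $\Omega_A$ within $|\Omega|$ steps. A guarantee with $H\subseteq A$ is tight at $A$ if and only if $q[f]=0$ on $Q_A(\Omega_A)$. Consequently, feasibility is decided by finitely many linear programs.
\end{lemma}

\begin{proof}
The sequence decreases to some $\Omega^*$. By induction on $i$, every $A$-feasible distribution lies in every $Q_A(\Omega_A^i)$, so $\Omega_A\subseteq\Omega^*$. Suppose $\Omega^*\neq\emptyset$. The vectors with support exactly $\Omega^*$ are dense in $Q_A(\Omega^*)$, and they are $A$-feasible after normalization. This gives both assertions. Each step, and each question of tightness, is a matter of linear programming.
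\end{proof}

\section{Standard Building Blocks}\label{sec:blocks}

\begin{fact}[Hoffman's Bound~\cite{Hoffman52}]\label{fact:hoffman}
For every solvable finite system of linear equations and non-strict inequalities, there is a constant $C$ with the following property. A point that violates each constraint by at most $\epsilon$ is within distance $C\epsilon$ of a solution.
\end{fact}

\begin{fact}[Identifiable Abort~\cite{GMW87,Goldreich04,IOZ14}]\label{fact:mpc}
Assume enhanced trapdoor permutations. Any set of players can evaluate any randomized polynomial-time functionality over a broadcast channel, with the following security against a static polynomial-time adversary that corrupts all but at least one of them. The adversary learns only the outputs of the corrupted players. It then either lets everyone receive their outputs, or stops the evaluation, in which case a corrupted player is publicly \emph{named}. Common outputs are announced on the channel. Such evaluations compose sequentially.
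\end{fact}

\para{Dealing a Table.}
The same assumption gives computationally hiding and binding commitments. To \emph{deal} a table to $S$, a functionality pads its encoding to a fixed size and splits it into random XOR shares, one for each member of $S$. It publishes a commitment to each share and gives the opening to the share's holder.

\section{Impossibility Result for Infeasible Lotteries}\label{sec:lower}

In this section, $a\lesssim b$ means $a\leq CR^Cb$ for a constant $C$ depending only on the instance. We call an $R$-round protocol \emph{$(A,\epsilon)$-secure} if every guarantee with $H\subseteq A$ loses at most $\epsilon\geq0$ under honest play and under the attacks used below, including those used in inductive calls. All of these attacks run in time polynomial in the running time of the protocol.

\subsection{From Protocols to Tables}

Fix a set $A$ and the random tapes of all players. We define an $A$-table $T$ of length $R$. Each table in the construction comes with a starting round and a \emph{schedule}, which says who falls silent and when. Its root is the outcome when the players follow the protocol apart from this schedule.

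The table $T$ starts in round $1$ and has the empty schedule. Suppose a $B$-table starts in round $u$. Its entry $(t,S)$ starts in round $u+t-1$, and its schedule adds that $B\setminus S$ is silent from that round on. Layers after $R$ are final, because the protocol has ended by then. Random tapes make $T$ a random table.

\begin{lemma}[Tests Are Attacks]\label{lem:attack}
Let the protocol be $(A,\epsilon)$-secure, let $\psi$ be efficiently computable, and let $\delta\geq0$.
\begin{compactenum}
\item If $\E f(r(T^{d-1}))\leq\delta$ and $\E f(r(T^d))\leq\delta$ for a route, then $|\E[\Delta\psi]|\leq\epsilon+\delta$.
\item If $\E f(r(T))\leq\delta$, then $|\E[f(r(T))\psi(V_1(T))]|\leq\epsilon+2\delta$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $u_i$ be the starting round of $T^i$. Every execution recorded in $U_{t_i}(T^{i-1})$ follows the schedule of $T^{i-1}$ until $H$ falls silent, which happens by round $u_i+1$. The messages of $H$ in it are therefore also sent under the schedules of $T^{d-1}$ and $T^d$. The coalition $\N\setminus H$ can simulate the rest of that execution from its own tapes. By rushing, it knows the whole view before it speaks in round $u_d$, and the two schedules agree before that round.

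The coalition follows the schedule of $T^d$ with probability $\psi$, and that of $T^{d-1}$ otherwise. This gives $\E f(r(T^{d-1}))+\E[\Delta\psi]\geq-\epsilon$. Using $1-\psi$ instead gives $\E f(r(T^d))-\E[\Delta\psi]\geq-\epsilon$.

For the second claim, $V_1(T)$ depends only on the coalition's tapes. The coalition keeps these tapes with probability $\psi$, draws them once more otherwise, and then plays honestly. This gives $\E[f\psi]+(1-\E\psi)\E f\geq-\epsilon$, so $\E[f\psi]\geq-\epsilon-\delta$. The same bound for $1-\psi$ gives $\E[f\psi]\leq\epsilon+2\delta$.
\end{proof}

\subsection{Compressing a Table}

We need to place a few layers of a short table among the $R+1$ layers of a long one, without giving the coalition any extra look-ahead.

\begin{lemma}[Signed Clocks]\label{lem:clock}
For each $K\subseteq[L]$ there is a signed measure $\theta_K$ on vectors $(\tau_k)_{k\in K}\in[R+1]^K$, of total mass $1$ and with $\|\theta_K\|_1\lesssim1$, such that:
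\begin{compactenum}
\item $\theta_{\{1\}}=\delta_1$. If $L\in K\neq[L]$, then $\tau_L=R+1$ on the support of $\theta_K$.
\item If $k\in K\subseteq[k+1]$, then $\tau_{k'}\leq\tau_k+1$ for all $k'\in K$ on the support of $\theta_K$. Moreover, summing out $\tau_k$ gives $\theta_{K\setminus\{k\}}$.
\end{compactenum}
\end{lemma}

\begin{proof}
For $a\in[R+1]$, let
\[
\nu_a=\delta_{(a,a)}+\sum_{t=a}^{R}\bigl(\delta_{(t,t+1)}-\delta_{(t,t)}\bigr).
\]
Its first marginal is $\delta_a$ and its second is $\delta_{R+1}$. Let $s\geq0$ be maximal with $[s]\subseteq K$. Start with $a_1=1$, and for $k=1,\dots,s$ choose $(\tau_k,a_{k+1})$ with weights $\nu_{a_k}$. Set $\tau_k=R+1$ for all other $k\in K$. This defines $\theta_K$, and the first claim follows.

The second claim is immediate if $k>s$. Otherwise $s\in\{k,k+1\}$, and $\tau_1\leq\dots\leq\tau_s$. If $s=k$, we only need that $\nu_{a_k}$ has mass $1$. If $s=k+1$, summing out $a_{k+2}$ leaves $\tau_{k+1}=a_{k+1}\leq\tau_k+1$. Summing out $\tau_k$ as well leaves $\tau_{k+1}=R+1$, as in $\theta_{K\setminus\{k\}}$.
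\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Suppose $p$ is $S$-feasible for all $S\subsetneq A$, and let $\Omega'\subseteq\Omega_A^0$. There is a linear map $\Lambda_A$ from functions on $\Tab_A(\Omega')$ to functions on the admissible $A$-tables of length $R$ with root in $\Omega'$, such that:
\begin{compactenum}
\item $\|\Lambda_A\varphi\|_\infty\lesssim\|\varphi\|_\infty$.
\item For any $H$, it maps $g(r(T))\psi(V_1(T))$ to $g(r(T))\widetilde\psi(V_1(T))$. Here $\widetilde\psi$ does not depend on $g$, and $\widetilde\psi=1$ if $\psi=1$.
\item It maps a route test to a linear combination of route tests with the same guarantee and the same sets $S_1,\dots,S_d$. The absolute values of the coefficients have sum $\lesssim1$.
\end{compactenum}
For rational inputs, all the resulting functions can be evaluated in time polynomial in $R$.
\end{lemma}

\begin{proof}
We use induction on $|A|$. For a singleton, take the identity. In general,
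\[
\Tab_A(\Omega')=\Omega'\times\prod_{k\in[L]}\prod_{S\subsetneq A}\Tab_S .
\]
Fix $x_*\in\supp p$. A function on $\Tab_S$ is uniquely a constant plus a function vanishing at $\cst{x_*}_S$. So the functions on $\Tab_A(\Omega')$ form a direct sum, over sets $\mathcal U$ of pairs $(k,S)$, of the spans of the \emph{monomials}
\[
g(r(T))\prod_{(k,S)\in\mathcal U}g_{k,S}(T_{k,S}),\qquad\text{where } g_{k,S}(\cst{x_*}_S)=0 .
\]
If some set $S$ occurs twice in $\mathcal U$, map the monomial to $0$. Otherwise, let $K$ be the set of layers in $\mathcal U$, and map the monomial to
\[
g(r(T))\sum_{\tau}\theta_K(\tau)\prod_{(k,S)\in\mathcal U}(\Lambda_Sg_{k,S})(T_{\tau_k,S}).
\]
Claim 1 and the running time are clear. Claim 2 follows from $\theta_{\{1\}}=\delta_1$.

For claim 3, let the route begin with $(k,S)$. We may assume $k\leq L$, since otherwise the test is zero. By linearity, we may assume that $\psi$ is a product of functions of the individual entries in the view. We may further assume that the test is $\psi_0\chi$, where $\psi_0$ is a monomial in the visible entries of layers up to $k+1$, and $\chi$ depends on the root and the invisible entries of layer $k$. The monomial $\psi_0$ involves the root only if $k=L$, when the final layer $L+1$ reveals it. If $\psi_0$ repeats a set, then $\Lambda_A(\psi_0\chi)=0$.

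Otherwise, let $K$ consist of $k$ and the layers of $\psi_0$. As $S$ is invisible, $|K|\leq2^n-2<L$. Expand $\chi$ into monomials. Each resulting monomial of $\psi_0\chi$ has layer set $K$ or $K\setminus\{k\}$, and Lemma~\ref{lem:clock} lets us use $\theta_K$ for both. Hence
\[
\Lambda_A(\psi_0\chi)=\sum_\tau\theta_K(\tau)\,\widetilde\psi_0^{\,\tau}\cdot
\widetilde\chi\bigl(r(T),(T_{\tau_k,B})_B\bigr).
\]
Here $\widetilde\psi_0^{\,\tau}$ is the image of $\psi_0$ for the fixed clock $\tau$, and $\widetilde\chi$ is obtained from $\chi$ by applying $\Lambda_B$ in each entry $B$.

If $d=1$, then $\chi=(f(r(T_{k,S}))-f(r(T)))\prod_B\psi_B(V_1(T_{k,B}))$. By claim 2, $\widetilde\chi$ has the same form. If $d>1$, then $\chi$ is a route test on $T_{k,S}$ times $\prod_{B\neq S}\psi_B(V_1(T_{k,B}))$. By claims 2 and 3, $\widetilde\chi$ is a combination of functions of this form.

If $k=L$, then $\tau_k=R+1$ is a final layer, so $\widetilde\chi=0$. If $k<L$, then by Lemma~\ref{lem:clock} the factor $\widetilde\psi_0^{\,\tau}$ depends only on $V_{\tau_k+1}(T)$. Each term is thus a combination of tests for routes beginning with $(\tau_k,S)$.
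\end{proof}

\subsection{Completing the Proof}

\begin{lemma}\label{lem:near}
Suppose $p$ is $S$-feasible for all $S\subsetneq A$. Let $q$ be the honest outcome distribution of an $(A,\epsilon)$-secure $R$-round protocol.
\begin{compactenum}
\item For every $\Omega'\subseteq\Omega_A^0$, we have $\operatorname{dist}(q,Q_A(\Omega'))\lesssim\epsilon+q(\Omega\setminus\Omega')$.
\item We have $q(\Omega\setminus\Omega_A)\lesssim\epsilon$, and $|q[f]|\lesssim\epsilon$ for every guarantee that is tight at $A$.
\end{compactenum}
\end{lemma}

\begin{proof}
We use induction on $|A|$. Consider $T$ itself or any $B$-table nested in it, and write its schedule into the players' programs. The resulting protocol is $(S,\epsilon)$-secure for every $S\subseteq B$, because only players outside $B$ were changed. Claim 2 for the sets $S\subsetneq A$ now has two consequences. First, by a union bound, $T$ is inadmissible with probability $\lesssim\epsilon$. Second, Lemma~\ref{lem:attack} applies to every tight test with $\delta\lesssim\epsilon$.

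Let $\mathcal G$ be the event that $T$ is admissible and has its root in $\Omega'$. Define a signed measure on $\Tab_A(\Omega')$ by
\[
\mu[\varphi]=\E\bigl[\one_{\mathcal G}\,(\Lambda_A\varphi)(T)\bigr].
\]
By Lemma~\ref{lem:compress}, its root marginal is nonnegative and within $\Pr[\neg\mathcal G]$ of $q$. The same lemma turns each tight test into a combination of tight tests on $T$, where we extend each $\psi$ by zero to inadmissible views. Removing $\one_{\mathcal G}$ from such a test costs at most $2\Pr[\neg\mathcal G]$. Also, $q[f]\geq-\epsilon$ whenever $H\subseteq A$.

So $\mu$ violates the finite linear system defining $Q_A(\Omega')$ by $\lesssim\epsilon+q(\Omega\setminus\Omega')$. This system does not depend on $R$, and zero is a solution. Fact~\ref{fact:hoffman} gives claim 1.

By induction, $q(\Omega\setminus\Omega_A^0)\lesssim\epsilon$. Claim 1 passes this bound from $\Omega_A^i$ to $\Omega_A^{i+1}$. After at most $|\Omega|+1$ applications, we have $\operatorname{dist}(q,Q_A(\Omega_A))\lesssim\epsilon$. Claim 2 follows from Lemma~\ref{lem:decide}.
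\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
Take a minimal $A$ such that $p$ is not $A$-feasible. Then $\supp p\subseteq\Omega_A^0$, and $p$ has positive distance from the closed cone $Q_A(\supp p)$. A protocol with error $\epsilon$ is $(A,\epsilon)$-secure and has $\|q-p\|_1\leq\epsilon$. By Lemma~\ref{lem:near}, that distance is $\lesssim\epsilon$.
\end{proof}

\section{Achieving Security for Feasible Lotteries}\label{sec:upper}

Assume that $p$ is feasible. We first choose the lottery that each set of survivors will draw.

For $S\neq\N$, convexity and Lemma~\ref{lem:decide} give a rational $S$-feasible $q_S^0$ with support $\Omega_S$, such that $q_S^0[f]>0$ for every guarantee with $H\subseteq S$ that is not tight at $S$. Put
\[
q_S=(1-\eta^{|S|})\,p+\eta^{|S|}q_S^0,\qquad q_\N=p .
\]
Each $q_S$ is $S$-feasible. For a small enough rational $\eta>0$, there is $\gamma\in(0,1]$ such that, whenever $H\subseteq S\subsetneq A$,
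\begin{equation}\label{eq:slack}
q_S[f]=0\ \text{ if $(H,f)$ is tight at $S$},\qquad q_S[f]-q_A[f]\geq\gamma\ \text{ otherwise}.
\end{equation}
Let $\gamma_A=\gamma\,2^{-|A|-2}$. In the next lemma and its proof, $\negl$ denotes a negligible bound that is uniform over all routes and all $\psi$.

\begin{lemma}[Fair Random Tables]\label{lem:tables}
For every $A$ there is a distribution $\pi_A$ on $A$-tables of polynomial length, samplable in time polynomial in $\lambda$, with the following properties.
\begin{compactitem}
\item[(P1)] Up to negligible statistical distance, the root has law $q_A$ and is independent of the first layer.
\item[(P2)] For each $e\in\Tab_A(\supp q_A)$, the sampler returns a \emph{marked} copy of $e$ with probability exactly $\beta_A$, a known inverse polynomial.
\item[(P3)] Every tight route test satisfies $|\pi_A[\Delta\psi]|\leq\negl$.
\item[(P4)] Every other route test satisfies $\pi_A[(\Delta-\gamma_A|\Delta|)\psi]\geq-\negl$.
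\end{compactitem}
\end{lemma}

Marks are used only inside the samplers and are not part of a table. We prove the lemma by induction on $|A|$, for all large $\lambda$. For a singleton, sample from $q_A$ and mark a small part of each atom. Now let $|A|\geq2$, and let $\mu$ be a rational certificate for $q_A$ over $\supp q_A$. Below, $e$ ranges over $\Tab_A(\supp q_A)$.

\subsection{Constructing the Distribution}

Let $m$ be a polynomial in $\lambda$, to be chosen below. Put $w=L+1=2^n$ and $J=(\lambda+1)m$. For $0\leq j\leq J$, \emph{block $j$} consists of the layers $jw+1,\dots,u_j$, where $u_j=(j+1)w$. Let $h$ be minimal with $2^h\geq u_J$.

\para{Background Process.}
Draw the following variables independently:
\begin{compactitem}
\item a root $X\sim q_A$;
\item a table $Z_{I,S}\sim\pi_S$ for each $S\subsetneq A$ and each dyadic interval $I\subseteq[2^h]$;
\item a uniform level $\ell_{t,S}\in\{0,\dots,h\}$ for each $S\subsetneq A$ and each $t\in[2^h]$.
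\end{compactitem}
Set $Y_{t,S}=Z_{I,S}$, where $I$ is the dyadic interval of size $2^{\ell_{t,S}}$ that contains $t$. Each $Y_{t,S}$ has law $\pi_S$. The sequences for different $S$ are independent of each other and of $X$.

Let $Y^{(j)}$ be the table with root $X$, with entries $Y_{t,S}$ for $t<u_j$, and with final layers from $u_j$ on. For a real random variable $D$, let $[D]_j$ be the signed measure $\varphi\mapsto\E[D\,\varphi(Y^{(j)})]$. Take probabilities $\alpha_j$ proportional to $(1-1/m)^j$ for $1\leq j\leq J$. Then
\begin{equation}\label{eq:alpha}
\alpha_j\leq4\alpha_{j'}\quad\text{for } j<j'\leq j+m,\qquad\text{and}\qquad\sum_{j>J-m}\alpha_j\leq\negl .
\end{equation}
The distribution $G=\sum_j\alpha_j[1]_j$ describes a protocol with a hidden decisive round. It may have a small bias on tight tests, which we now cancel.

\para{Forcing a Block.}
For $a\in\Tab_S$, let
\[
\phi_{t,S}(a)=\frac{h+1}{\beta_S}\,\one\{\ell_{t,S}=0\text{ and }Z_{\{t\},S}\text{ is a marked }a\}.
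\]
This density has mean $1$. It forces $Y_{t,S}=a$ and affects no other entry. Define
\[
F_j(e)=\frac{\one\{X=r(e)\}}{q_A(r(e))}\prod_{k=1}^{w}\prod_{S\subsetneq A}\phi_{jw+k,S}(e_{k,S}),
\qquad
F_j^*=\prod_{S\subsetneq A}\phi_{u_j,S}(\cst{X}_S).
\]
Thus $F_j(e)$ writes $e$ into the root and block $j$, while $F_j^*$ only makes layer $u_j$ final. Under either density, layer $u_j$ is final.

\para{Imitating Final Layers.}
Forcing all later layers to be final in the same way would take an exponentially large density. By Fact~\ref{fact:local}, it is enough to get each layer right on its own, and a small signed density does this. Partition $(u_j,2^h]$ into a family $\mathcal I_j$ of at most $h$ dyadic intervals, each of size at least $w$. Let $W_j=\prod_SW_{j,S}$, where
\[
W_{j,S}=1+(h+1)\sum_{I\in\mathcal I_j}\left(\frac{\one\{Z_{I,S}\text{ is a marked }\cst{X}_S\}}{\beta_S}-1\right).
\]

\begin{lemma}\label{lem:park}
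Let $F$ be $F_j(e)$ or $F_j^*$, and let $j'>j$.
\begin{compactenum}
\item The measures $[FW_j]_{j'}$ and $[F]_{j'}$ have the same marginal on the root and layers $1,\dots,u_j$.
\item The measure $[FW_j]_{j'}$ integrates every route test with $t_1\geq u_j$ to zero.
\end{compactenum}
\end{lemma}

\begin{proof}
Condition on $X$. Then $W_j$ has mean $1$ and is independent of $F$ and of the first $u_j$ layers. This proves the first claim.

Let $t=t_1$. If $t=u_j$ or $t\geq u_{j'}$, then layer $t$ is final and the test vanishes. Otherwise, exactly one $I\in\mathcal I_j$ contains $t$, and $Y_{t,S}$ uses it with probability $1/(h+1)$. So for any function $\varphi$,
\[
\E[W_{j,S}\,\varphi(Y_{t,S})\mid X]=\pi_S[\varphi]+\bigl(\varphi(\cst{X}_S)-\pi_S[\varphi]\bigr)=\varphi(\cst{X}_S).
\]
Given $X$, the density $FW_j$ factors over the sets $S$. The factors $\phi$ have mean $1$ and are independent of $(W_{j,S},Y_{t,S})$. The test sees an invisible $S$ only through $Y_{t,S}$. Integrating out each invisible $S$ therefore replaces $Y_{t,S}$ by $\cst{X}_S$, and the test vanishes by Fact~\ref{fact:local}.
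\end{proof}

\para{The Corrected Measure.}
Put $D_j=\bigl(\sum_e\mu(e)F_j(e)-F_j^*\bigr)W_j$, and define
\begin{equation}\label{eq:sigma}
\sigma=G+\sum_{j=1}^{J-m}\frac{\alpha_j}{m}\sum_{j'=j+1}^{j+m}[D_j]_{j'}
+\beta_A\sum_e\sum_{j'=1}^{J}\alpha_{j'}\bigl(\delta_e-[F_0(e)W_0]_{j'}\bigr).
\end{equation}
The middle term replaces the bias of each decisive round by that of the certificate, which is zero. The last term supplies the atoms for (P2).

The variables $D_j$, $F_j^*$ and $F_0(e)W_0$ are bounded in absolute value by some $\Gamma\leq(h/\min_S\beta_S)^{O(1)}$. Since $h$ grows only logarithmically with $m$, we can choose a polynomial $m\geq\lambda\Gamma^2$. Let $\beta_A$ be the largest power of two that is at most $1/(\lambda\Gamma)$. Collecting terms gives
\begin{equation}\label{eq:tilt}
\sigma=\beta_A\sum_e\delta_e+\sum_{j'}\alpha_{j'}[1+\xi_{j'}]_{j'},
\qquad
\xi_{j'}=\frac1m\sum_j\frac{\alpha_j}{\alpha_{j'}}D_j-\beta_A\sum_eF_0(e)W_0,
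\end{equation}
where the sum over $j$ runs over $[1,J-m]\cap[j'-m,j'-1]$.

Condition on $X$ and on all $Z_{I,S}$ with $|I|>1$. This fixes every $W_j$. The $D_j$ are then independent, because each depends only on the remaining variables of its own block. They have mean zero, because $\mu$ has root marginal $q_A$. By Hoeffding's inequality, \eqref{eq:alpha} and $m\geq\lambda\Gamma^2$,
\begin{equation}\label{eq:small}
\Pr\bigl[\,|\xi_{j'}|>\gamma_A/2\,\bigr]\leq e^{-\Omega(\lambda)} .
\end{equation}
For $j\geq1$, the same conditioning shows that $[D_j]_{j'}$ has zero marginal on the root and block $0$. By Lemma~\ref{lem:park}, so does $\delta_e-[F_0(e)W_0]_{j'}$. Therefore
\begin{equation}\label{eq:early}
\text{$\sigma$ and $G$ have the same marginal on the root and layers $1,\dots,w$.}
\end{equation}
In particular, $\sigma$ has total mass $1$.

\para{Sampling.}
The sampler for $\pi_A$ returns each $e$, marked, with probability $\beta_A$. Otherwise, it draws $j'\sim\alpha$ and the background process, and accepts $Y^{(j')}$ with probability $(1+\xi_{j'})/2$, truncated to $[0,1]$. It makes up to $\lambda$ attempts and keeps the last one if all fail. Since $|\xi_{j'}|$ is polynomially bounded, \eqref{eq:tilt} and \eqref{eq:small} give $\|\pi_A-\sigma\|_1\leq\negl$. Rounding the sampler's other coin probabilities to $\lambda$ bits preserves this. Property (P2) holds by construction, and (P1) follows from \eqref{eq:early}.

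\subsection{Analysis of the Tests}

It remains to prove (P3) and (P4), and we may do so for $\sigma$. Let the route begin with $(t,S)$.

\para{Tight Tests.}
Up to the negligible tail in \eqref{eq:alpha}, the measure \eqref{eq:sigma} is a combination, with bounded total weight, of measures of three kinds:
\[
[1]_j-[F_j^*W_j]_{j'},\qquad \delta_e-[F_0(e)W_0]_{j'},\qquad \sum_e\mu(e)[F_j(e)W_j]_{j'} .
\]
In the first kind, both terms have the same marginal on the root and layers $1,\dots,u_j$. So they cancel if $t<u_j$. If $t\geq u_j$, each integrates the test to zero, by Fact~\ref{fact:local} and Lemma~\ref{lem:park}. The second kind is handled in the same way with $j=0$.

The third kind also gives zero if $t\geq u_j$. If $t<u_j$, we may drop $W_j$. The root and block $j$ then have the signed law $\mu$, independently of the earlier layers, which follow the background process. There are three cases.
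\begin{compactitem}
\item Suppose $t>jw$. After fixing the earlier layers, the test is a tight route test on $e$. So $\mu$ integrates it to zero.
\item Suppose $t\leq jw$ and $d>1$. After fixing $e$ and the background entries for all sets other than $S$, the test is a tight route test on $Y_{t,S}\sim\pi_S$. It is negligible by induction.
\item Suppose $t\leq jw$ and $d=1$. The term $f(r(Y_{t,S}))\psi$ is negligible by (P1) for $S$ and $q_S[f]=0$. After fixing the earlier layers, $\psi$ depends on $e$ only through $V_1(e)$. So the term $f(X)\psi$ is a tight opening test on $e$, and $\mu$ integrates it to zero.
\end{compactitem}
As $\|\mu\|_1$ is a constant, this proves (P3).

\para{Other Tests.}
Let $\Theta=\Delta-2\gamma_A|\Delta|$, so that $|\Theta|\leq4$. We first show that
\begin{equation}\label{eq:margin}
G[\Theta\psi]\geq-\negl .
\end{equation}
Terms of $G$ with $u_j\leq t$ contribute zero. If $d>1$, in each other term we condition on $X$ and on the entries for all sets other than $S$. Then (P4) for $S$ applies, since $2\gamma_A\leq\gamma_S$.

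Let $d=1$ and $t<u_J$, and let $\bar\psi$ be the mean of $\psi$ on the background process. If $u_j>t+1$, then (P1) for $S$ makes $(X,r(Y_{t,S}))$ independent of the view, up to negligible distance. By \eqref{eq:slack} and $4\gamma_A\leq\gamma/2$, this term contributes at least $\alpha_j(\gamma\bar\psi/2-\negl)$.

At most one $j$ has $u_j=t+1$. Its view has the law of the background view under the density $F_j^*\leq\Gamma$. So it contributes at least $-4\Gamma\alpha_j\bar\psi$. By \eqref{eq:alpha}, either $\alpha_j$ is negligible or $\alpha_j\leq\frac4m\sum_{j'>j}\alpha_{j'}$. As $16\Gamma/m\leq\gamma/2$, the later terms cover this loss. This proves \eqref{eq:margin}.

If $t<w$, then (P4) follows from \eqref{eq:margin} and \eqref{eq:early}. If $t\geq w$, the atoms in \eqref{eq:tilt} contribute zero. Outside the event in \eqref{eq:small}, we have
\[
(1+\xi_{j'})(\Delta-\gamma_A|\Delta|)\geq\Theta .
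\]
So (P4) again follows from \eqref{eq:margin}. This completes the proof of Lemma~\ref{lem:tables}. \qed

\subsection{The Protocol}

Let $M$ be a polynomial that exceeds the lengths of all the tables above. The players keep an active set $A$, initially $\N$, and a table $T$ dealt to $A$. To \emph{install} layer $t$, they use Fact~\ref{fact:mpc} to deal $T_{t,S}$ to each $S\subsetneq A$. A player who submits an invalid opening of its share is named.

\begin{enumerate}
\item \emph{Start.} In one evaluation, sample $T\sim\pi_A$, deal it to $A$, and install layer $1$. If a player is named, remove it from $A$ and repeat this step.
\item \emph{Advance.} Install the successive layers of $T$, up to layer $M$. If a player is named, remove it from $A$. Then replace $T$ by the entry for the new $A$ in the most recently installed layer, and continue with layer $1$ of this table. That most recent layer is kept until another installation succeeds.
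\item \emph{Finish.} Open the shares of $T$ and output $r(T)$. If a player refuses, remove it and open the entry for the new $A$ in the last installed layer. Repeat as necessary.
\end{enumerate}
If no player is left, output a default outcome.

\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
The protocol makes $O(nM)$ evaluations. By (P1), its honest outcome distribution is negligibly close to $p$.

Fix a guarantee $(H,f)$. Members of $H$ are never removed. Layer $M$ is final, so the outcome is fixed when Step 3 begins, and we end the experiment there. By Fact~\ref{fact:mpc} and binding, we may replace the evaluations by ideal ones on the correct tables. By hiding, we may replace the commitments to honest shares by commitments to zero. These changes have negligible effect. The coalition's shares of a table dealt to a set that meets $H$ are now independent of that table. So it learns only the visible entries of each layer whose installation is attempted.

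Fix the adversary's coins, and draw independent tables $T^{(A)}\sim\pi_A$ for Step 1 in advance. Let $E_A$ be the event that Step 1 ends with active set $A$. It is determined by the lists $V_1(T^{(B)})$.

After Step 1, the execution follows a route in $T^{(A)}$, unless there are no further aborts. A step $(t,S)$ of this route means that layer $t+1$ of the current table was stopped, and that $S$ was the active set at the next successful installation. In between, the coalition sees only visible entries in the first layers of entries of layer $t$. So, given the other initial tables, the event that $E_A$ holds and the execution begins with a given route $\rho$ is determined by the view of $\rho$. Let $\psi_\rho$ be its indicator. Telescoping gives
\[
f(\text{outcome})=\sum_{A\supseteq H}\Bigl(\one_{E_A}\,f(r(T^{(A)}))+\sum_{\rho\text{ in }T^{(A)}}\Delta_\rho\psi_\rho\Bigr).
\]
The first term has mean at least $-\negl$, by (P1) and $q_A[f]\geq0$. There are polynomially many routes, and each contributes at least $-\negl$ by (P3) or (P4).
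\end{proof}

\section{Deadlocks and the Assignment Problem}\label{sec:assign}

\subsection{An Explicit Criterion}

We prove the first two parts of Theorem~\ref{th:deadlock} for arbitrary guarantees. Let $K_S$ be the set of distributions $q$ with $q[f]\geq0$ for all guarantees with $H\subseteq S$. A guarantee is \emph{rigid at $S$} if $H\subseteq S$ and $q[f]=0$ for all $q\in K_S$. It is then tight at $S$, and rigid at every superset of $S$. It is \emph{two-sided} if $f$ takes both signs.

\begin{definition}[Deadlock]
Two-sided guarantees $(H,f)$ and $(H',f')$ form a \emph{deadlock} if the first is rigid at $\N\setminus H'$ and the second is rigid at $\N\setminus H$.
\end{definition}

For assignments with $n-1$ corruptions, this is the notion from the introduction.

\begin{lemma}[Correlated Deadlocks]\label{lem:cov}
If $p$ is feasible, then $p[ff']=0$ for every deadlock.
\end{lemma}

\begin{proof}
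Let $\mu$ be a certificate for $p$ on $\N$-tables. Write
\[
a=f(r(T)),\quad b=f'(r(T)),\quad a_t=f(r(T_{t,\N\setminus H'})),\quad b_t=f'(r(T_{t,\N\setminus H})).
\]
The $b_t$ are visible for the first guarantee, and the $a_t$ for the second. Four applications of the tight route tests give
\[
\mu[ab_{t+1}]=\mu[a_tb_{t+1}]=\mu[a_tb]=\mu[a_tb_t]=\mu[ab_t].
\]
The opening tests give $\mu[ab_1]=0$. Since $b_{L+1}=b$, we get $p[ff']=\mu[ab]=0$.
\end{proof}

For the other direction, we would like to give the outcome to all sets at which a guarantee is rigid before giving it to any visible set. Even without a deadlock, these demands can be cyclic. Signed weights get around this.

\begin{lemma}[Signed Switching]\label{lem:bits}
Suppose there is no deadlock. For each $B$ there is a signed measure of mass $1$ on bits $b_{t,S}$, for $t\geq1$ and $S\subsetneq B$, with $b_{1,S}=0$ and with $b_{t,S}=1$ for $t\geq4$, that has the following property. For every two-sided guarantee and every $t$, take the marginal on the bits of visible sets in layers up to $t+1$ and the bits of rigid sets in layer $t$. On its support, if some visible bit is $1$, then all rigid bits are $1$.
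\end{lemma}

\begin{proof}
Let $\mathcal U$ be a set of pairs $(t,S)$ with $t\in\{2,3\}$. A two-sided guarantee \emph{reduces} $\mathcal U$ if all its pairs are rigid or visible and at least one is visible. The reduction deletes the rigid pairs.

Suppose two guarantees reduce $\mathcal U$ to $\mathcal U_1$ and $\mathcal U_2$. A pair in $\mathcal U_1\setminus\mathcal U_2$ is visible for the first guarantee and rigid for the second. If $\mathcal U_2\setminus\mathcal U_1$ is nonempty as well, the two guarantees form a deadlock. So, say, $\mathcal U_1\subseteq\mathcal U_2$, and the first guarantee reduces $\mathcal U_2$ to $\mathcal U_1$. By induction on $|\mathcal U|$, all maximal sequences of proper reductions end in the same set, which we call the \emph{core}.

Let $c(\mathcal U)=1$ if the core lies within layer $3$, and $c(\mathcal U)=0$ otherwise. In particular, $c(\emptyset)=1$. There is a unique signed measure under which $\prod_{u\in\mathcal U}b_u$ has integral $c(\mathcal U)$ for all $\mathcal U$.

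For $t=1$, every nonempty $\mathcal U$ within layer $2$ has $c(\mathcal U)=0$. So in this marginal all visible bits are $0$. For $t\in\{2,3\}$, let $\mathcal U$ be a nonempty set of visible pairs, and let $\mathcal W\cup\{v\}$ consist of rigid pairs in layer $t$. Then
\[
(1-b_v)\prod_{u\in\mathcal U\cup\mathcal W}b_u
\]
has integral $c(\mathcal U)-c(\mathcal U)=0$. For $t=3$ this also holds when $\mathcal U=\emptyset$, as $c=1$ on subsets of layer $3$. In both cases, these products span the indicators of all forbidden patterns. The case $t\geq4$ is trivial.
\end{proof}

\begin{lemma}[No Deadlock]\label{lem:free}
If there is no deadlock, then for every $A$ the $A$-feasible distributions are exactly $K_A$. In particular, $p$ is feasible.
\end{lemma}

\begin{proof}
We use induction on $|A|$. Let $q\in K_A$. For $S\subsetneq A$ we have $q\in K_S$, so $\supp q\subseteq\Omega_S$. Also, tightness at $S$ is the same as rigidity at $S$. So every guarantee with a tight test has $q[f]=0$. If it is not two-sided, then $f$ vanishes on $\supp q$. Our certificate uses only outcomes in $\supp q$, so we can ignore such guarantees.

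Given values $y=(y_S)_{S\subseteq B}$, define a signed random $B$-table $\mathcal T_B(y)$ as follows. Its root is $y_B$. Choose bits by Lemma~\ref{lem:bits}, and let $y_S^t$ be $y_B$ if $b_{t,S}=1$ and $y_S$ otherwise. The entry $(t,S)$ is $\mathcal T_S((y^t_{S'})_{S'\subseteq S})$, with independent bits. Equal values give a constant table, so $\mathcal T_B(y)$ has length $3\leq L$.

Let $\mu$ be the law of $\mathcal T_A(y)$, where the $y_S$ are independent samples of $q$. The root has law $q$ and is independent of the first layer. So tight opening tests have integral zero.

Consider a tight route test. All sets $S_i$ on the route are rigid. The test involves the bits of $T^{i-1}$ only through those listed in Lemma~\ref{lem:bits} for $t=t_i$. Sum out the other bits of these tables. Then fix a pattern in the support of what remains, along with the bits inside all visible entries.

Suppose some listed visible bit of some $T^{i-1}$ is $1$. Then every rigid set has the value $r(T^{i-1})$ in layer $t_i$, and keeps this value further along the route. Hence $\Delta=0$.

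Otherwise, the view depends only on the original $y_S$ with $S$ visible. Each of the two roots in $\Delta$ equals an original $y_S$ with $S\supseteq H$, where $S$ is determined by the bits. Such a value is independent of the view, and $q[f]=0$. So the test has mean zero over $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:deadlock}]
Parts 1 and 2 are Lemmas~\ref{lem:free} and~\ref{lem:cov}. For part 3, fix a support $\Sigma$. It determines which $f_{i,U}$ are two-sided. Rigidity depends on the directions $v$ in which one can move from $p$, and on the numbers $v[f_{i,U}]$. These directions are the vectors of sum zero that are nonnegative outside $\Sigma$. For them, $v[f_{i,U}]$ does not depend on $p$.

Suppose there is a deadlock. Both of its events are non-constant on $\Sigma$, so two outcomes in $\Sigma$ differ on both. The covariance of the events is a polynomial in $p$, and it is nonzero at the even mixture of these two outcomes. Its zero set in the simplex on $\Sigma$ therefore has measure zero.
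\end{proof}

\subsection{Consequences for $\RP$ and $\PS$}

From now on, the guarantees are those of maximin security against $n-1$ corruptions.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $0<P(i,U)<1$, $x\in U$ and $j\neq i$. Then $j$ can compensate the event that $i$ gets an item of $U$ in each of these cases:
\begin{compactitem}
\item $P(j,x)>0$;
\item some $k\notin\{i,j\}$ prefers an item $z$ to $x$, where $P(k,x)>0$ and $P(j,z)>0$.
\end{compactitem}
\end{lemma}

\begin{proof}
Take $y\notin U$ with $P(i,y)>0$, and move a little of the probability of $i$ from $y$ to $x$. In the first case, move the same amount of $j$ from $x$ to $y$. In the second, move $k$ from $x$ to $z$, and $j$ from $z$ to $y$. The matrix remains bistochastic, so it comes from a lottery. Only $j$ can be harmed.
\end{proof}

\begin{corollary}\label{cor:small}
Every assignment lottery with three players is feasible. For any $n$, a lottery is feasible if all players have the same favorite item and each gets it with positive probability.
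\end{corollary}

\begin{proof}
The second claim is immediate from Lemmas~\ref{lem:exchange} and~\ref{lem:free}. For the first, suppose $f_{1,U}$ and $f_{2,U'}$ are in deadlock. Then $P(2,U)=0$, so $|U|=P(1,U)+P(3,U)<2$. Thus $U=\{x\}$, and players $1$ and $3$ share $x$. Likewise $U'=\{z\}$ with $z\neq x$, and players $2$ and $3$ share $z$. By symmetry, assume that player $3$ prefers $z$ to $x$. Then Lemma~\ref{lem:exchange} contradicts the deadlock.
\end{proof}

\begin{example}[Proof of Theorem~\ref{th:rp}, part 1]\label{ex:rp}
Consider the profile
\[
\begin{array}{ll}
x\succ_1y\succ_1v\succ_1z,\qquad&x\succ_2z\succ_2v\succ_2y,\\
y\succ_3v\succ_3x\succ_3z,&z\succ_4v\succ_4x\succ_4y.
\end{array}
\]
Under $\RP$, item $x$ goes to the earlier of players $1$ and $2$. Item $y$ goes to player $3$ unless players $2,1,3$ appear in this order, in which case it goes to player $1$. Symmetrically, $z$ goes to player $4$ unless $1,2,4$ appear in this order.

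A lottery that harms neither $1$ nor $2$ gives each of them $x$ with probability exactly $1/2$. It must then give $y$ to player $1$ with probability at least $1/6$. So player $4$ cannot compensate the event that $3$ gets $y$. Likewise, player $3$ cannot compensate the event that $4$ gets $z$. The complements of these events are disjoint and have probability $1/6$ each. This deadlock is correlated, so $\RP$ is not realizable.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:rp}, part 2]
Draw a uniformly random profile. Fix $i\neq j$, and condition on their preferences, with favorite items $x$ and $z$. Note that $P(j,z)>0$. If $x=z$, then $j$ can compensate all events of $i$. Otherwise, it suffices to find $k\notin\{i,j\}$ with $z\succ_kx$ and $P(k,x)>0$. We show that this fails with probability $O(n^{-3})$. A union bound then excludes all deadlocks.

Call another player a \emph{candidate} if she ranks $z$ above $x$, with both among her first $\lceil n^{2/3}\rceil$ items. This has probability $\Theta(n^{-2/3})$. Scan the players until ten candidates are found, which fails with probability $e^{-\Omega(n^{1/3})}$. Condition on the result of the scan. The preferences remain independent. Apart from $i$, $j$ and these ten, each is uniform conditioned on an event of probability at least $1/2$.

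We build a picking order. Player $j$ picks first and takes $z$. The other players, except $i$ and the ten candidates, follow in index order. Anyone who would take $x$ is postponed to the very end. When $s\geq11$ items remain, the next player is postponed with probability at most $2/s$. So the number $D$ of postponed players satisfies
\[
\E\,2^D\leq\prod_{s=11}^{n}\frac{1-2/s}{1-4/s}\leq n^2 .
\]
Hence $D\leq5\log_2n$ except with probability $n^{-3}$.

At this point $11+D$ items remain, including $x$ but not $z$, and this set is independent of the ten candidates' preferences. If $D\leq5\log_2n$, each candidate prefers a remaining item to $x$ with probability $O(n^{-1/3}\log n)$. All ten do so with probability $o(n^{-3})$. Otherwise, some candidate $k$ takes $x$ if she picks next, and so $P(k,x)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rp}, part 3]
Generate each preference as the order of first appearance in a sequence of independent uniform draws of items. The \emph{fans} of an item are the players who draw it first. For an item with exactly three fans, its \emph{delegate} is the fan of lowest index. Reveal all first draws, and the second draws of the delegates.

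Call $(\{x,y\},z)$ a \emph{trap} if the following hold. Item $z$ has no fans. Exactly two delegates have $z$ as their second draw, namely those of $x$ and $y$. No delegate has $x$ or $y$ as her second draw.

Distinct traps have disjoint items. With high probability, $(1+o(1))n/(6e)$ items have three fans and $(1+o(1))n/e$ have none. So the expected number of traps is $\Theta(n)$. Changing one player's first two draws changes this number by $O(1)$. By the bounded differences inequality, there are $\Omega(n)$ traps with high probability.

Run the eating process until time $5/6$, revealing further draws only as they are needed. These form an independent uniform sequence. With high probability, at most $Cn$ of them are needed, for a constant $C$. Indeed, the set $F$ of finished items has size at most $5n/6$, and nobody reads past her first draw outside $F$. For a fixed $F$ of this size, the total number of such draws is a sum of $n$ independent geometric variables of mean at most $6$. It exceeds $Cn$ with probability at most $4^{-n}$ when $C$ is large, and we take a union bound over $F$.

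A further draw hits a given trap with probability $3/n$. So the first $Cn$ further draws miss $\Omega(n)$ traps in expectation. By bounded differences again, they miss at least one with high probability. In such a trap, $x$ and $y$ are eaten only by their fans and finish at time $1/3$. Their delegates $i$ and $j$ then eat $z$ alone and finish it at time $5/6$.

Each fan of $x$ is promised her favorite item with probability $1/3$, and $j$ is not one of them. So $j$ cannot compensate the event that $i$ gets $x$. Likewise, $i$ cannot compensate the event that $j$ gets $y$. In every lottery with these assignment probabilities, $z$ goes to $i$ or $j$. The two events are therefore disjoint, and the deadlock is correlated.
\end{proof}

\begin{remark}[Fail-Stop Adversaries]\label{rem:failstop}
The selection of tapes in Lemma~\ref{lem:attack} is essential. For every $n$ there are dice with disjoint labels whose rolls order the players uniformly at random (see~\cite{GHR26}). Let each player broadcast a roll, and let the players pick in the resulting order, with silent players moved to the end. Deleting earlier pickers only enlarges the set of items available to a player, since nested sets of items stay nested after a pick. So this protocol realizes $\RP$ with perfect maximin security against $n-1$ fail-stop players. By Example~\ref{ex:rp}, no protocol without setup extends this to Byzantine players.
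\end{remark}

\section{Conclusion}

Assuming enhanced trapdoor permutations, a rational lottery on a fixed finite instance can be drawn securely against Byzantine players exactly when it is feasible. For assignments, this almost always comes down to whether some two players are unable to compensate each other. Several questions remain.

\begin{compactitem}
\item Our linear programs are very large, and our running time is polynomial only for fixed $n$. Which mechanisms have protocols that are also efficient in $n$?
\item Which feasible lotteries can be drawn using commitments alone, or with zero error in an ideal model?
\item What is the corresponding characterization for fail-stop adversaries?
\end{compactitem}

\end{document}
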